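# How Much Meta-Data Buys Oracle Regret? Minimax Rates for Meta-Learning Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized bandit algorithms need a hypothesis space. Kassraie, Rothfuss and Krause (2022) learn one from offline tasks when the true kernel is a sparse combination of $p$ known base kernels. Their guarantee requires every active kernel to be clearly visible in the offline data. We determine what is possible without this requirement. Given $m$ i.i.d. tasks with $n$ samples each, the minimax regret over $T$ rounds of a new task is

$$\sqrt T+\Psi(T/m)+\min\Big\{\Psi(T),\ \frac{T}{n^{1/2}m^{1/4}}\Big\},\qquad \Psi(t)=\min\{\sqrt{pt},\,t^{2/3}\},$$

for the worst dictionary, up to logarithms and powers of the active dimension and an exploration constant. For large dictionaries, oracle regret is therefore attainable exactly when $m\gtrsim T^{1/4}$ and $n\sqrt m\gtrsim T$. The smallest meta-dataset that provides it has about $T^{9/8}$ samples. With $p^{1-\epsilon}$ in place of $p$, the lower bound already holds for Fourier features on the circle, at polylogarithmic sparsity.

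## 1 Introduction

An agent that optimizes an unknown function relies on a hypothesis space to decide where to explore. A small space gives low regret, provided that it contains the function. When related tasks have been solved before, their data can be used to choose the space.

Kassraie et al. (2022) study this idea for a kernel built from $s$ out of $p$ base kernels. Their method, Meta-KeL, selects kernels by the group Lasso and passes the result to GP-UCB. Under a beta-min condition and a restricted eigenvalue condition, they obtain regret comparable to that of an oracle who knows the kernel. They describe the approach to the oracle by the rate $1/\sqrt{mn}$.

The beta-min condition excludes two difficulties. An active kernel may be *weak*, contributing a little to every task. It may also be *rare*, contributing only to a few tasks. Either kind can determine the optimum of the next task. We show that each difficulty has its own price, and that these two prices account for the whole cost of not knowing the kernel.

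**Contributions**

- We give a meta-learner that attains the rate above for any dictionary. It needs no beta-min condition, and the base kernels may be arbitrarily correlated (Theorems 4.1 and 5.2).
- We prove a matching lower bound for all learners, even those that collect their own meta-data. We also show that valid confidence bands approach the oracle's at the rate $n^{-1/2}m^{-1/4}$, and in general no faster (Corollary 5.1 and Theorem 6.2).
- We show that the one-dimensional Fourier and Chebyshev dictionaries are almost the hardest possible, including in their dependence on $p$ (Theorem 6.3).

## 2 Related Work

Schur et al. (2023) strengthen Meta-KeL to exact support recovery and extend it to lifelong learning, again under a beta-min condition. Duong et al. (2026) treat lifelong learning of low-rank representations without task diversity. Chandak et al. (2026) use offline data from the target task itself. To our knowledge, the minimax regret as a function of $(m,n,T,p)$ has not been determined in the model of Kassraie et al. (2022).

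Without meta-data, the problem is a sparse linear bandit. Abbasi-Yadkori et al. (2012) obtain regret of order $\sqrt{pT}$. Hao et al. (2020) obtain $T^{2/3}$ and prove the lower bound $\Psi(T)$. Kassraie et al. (2023) give an anytime algorithm, and Flynn et al. (2025) treat infinite dictionaries. The lower bounds of Hao et al. and Flynn et al. use features designed for the proof. Our first hard dictionary adapts that of Hao et al.

Several of our tools have earlier sources.

- The exponent $1/4$ is the classical detection boundary for dense signals (Ingster and Suslina, 2003). Kolar et al. (2011) study related thresholds for multi-task support recovery.
- Split-sample second moments are used for meta-learning by Kong et al. (2020).
- Trade-offs between regret on favoured and unfavoured instances go back to Lattimore (2015).
- Our algorithm uses misspecified elimination (Lattimore et al., 2020), a fallback action formed from earlier plays (Hadiji, 2019; Zhu and Nowak, 2022), and UCB over algorithms (Cutkosky et al., 2020).
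- Our Fourier construction starts from the spheres of Behrend (1946), which Dvir et al. (2011) use for matching vector codes. It also uses the approximation of off-grid exponentials, as in Dutt and Rokhlin (1993).

## 3 Problem Statement

Let $\mathcal X$ be a compact metric space. The *dictionary* consists of continuous base kernels $k_1,\dots,k_p$ with $k_j(x,x)\le1$ and feature dimension at most $d_{\max}$. For $J\subseteq[p]$, let $\mathcal H_J$ be the span of the features of the kernels in $J$. Fix $s\le p$ and put $d=s\,d_{\max}$.

A kernel $k^*=\sum_{j\in J^*}\eta_jk_j$ is *admissible* if $\eta_j>0$, $\sum_j\eta_j\le1$ and $|J^*|\le s$. A task distribution $\rho$ is admissible if it is supported on the unit ball of the RKHS of such a kernel. Every task then lies in $\mathcal H_{J^*}$ and is bounded by $1$.

The tasks $f_1,\dots,f_m,f$ are drawn independently from an unknown admissible $\rho$. For each $i\le m$, the meta-data contain $n\ge2$ pairs $(x,f_i(x)+\xi)$, with inputs drawn i.i.d. from a known distribution $\mu$. All noise variables $\xi$ are independent and standard Gaussian. The agent then chooses $x_1,\dots,x_T$ sequentially and observes $f(x_t)+\xi_t$. We study

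$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad \mathcal R=\inf_{\text{learner}}\ \sup_{\rho\text{ admissible}}\mathbb E R_T .$$

An oracle who knows $k^*$ has regret $\tilde O(d\sqrt T)$. Throughout, $c$ and $C$ are absolute constants, and $\tilde O$ hides constants and powers of $\log(2pT)$. For $q\ge1$ define

$$\Psi_q(t)=\min\{\sqrt{qt},t^{2/3}\},\qquad 
\Phi_q=\sqrt T+\Psi_q(T/m)+\min\Big\{\Psi_q(T),\frac{T}{n^{1/2}m^{1/4}}\Big\}.$$

**Assumptions** The common task distribution replaces the beta-min condition as the link between old and new tasks. The upper bounds need one further condition. Write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

**Assumption 3.1 (Exploration).** There is $K\ge1$ such that $\|g\|_\infty^2\le K\|g\|_\mu^2$ whenever $g\in\mathcal H_J$ and $|J|\le2s$.

This condition concerns functions rather than coefficients, so it allows duplicated or nearly collinear features.

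The *Fourier dictionary* is $k_j(x,x')=\cos(2\pi j(x-x'))$ for $0\le j<p$, on $\mathbb R/\mathbb Z$ with uniform $\mu$. By Cauchy–Schwarz it has $K=4s$.

Arbitrary real frequencies on an interval, such as random Fourier features, have $K=\mathrm{poly}(s)$. Indeed, a sum of $q\ge2$ complex exponentials with real frequencies satisfies $\|g\|_\infty^2\le Cq^4\log^3(q)\|g\|_\mu^2$ for uniform $\mu$ (Chen et al., 2016).

## 4 Meta-learning the Hypothesis Space

Without a beta-min condition, $J^*$ cannot be identified. We look instead for the space that captures the most energy of the tasks.

Split the data of task $i$ into two parts of size $\lfloor n/2\rfloor$. Let $S_i(g)$ and $S_i'(g)$ be the averages of $y\,g(x)$ over the two parts. For an orthonormal basis $(\psi_l)$ of $\mathcal H_J$ in $L^2(\mu)$, set

$$U(J)=\frac1m\sum_{i=1}^m\sum_l S_i(\psi_l)S_i'(\psi_l),\qquad \hat J\in\arg\max_{1\le|J|\le s}U(J).$$

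The meta-learned kernel is the average of the $k_j$ with $j\in\hat J$, and its RKHS is $\mathcal H_{\hat J}$. Its error on the new task is $\epsilon_f=\min_{g\in\mathcal H_{\hat J}}\|f-g\|_\infty$.

**Theorem 4.1 (Approximate Recovery).** *Let Assumption 3.1 hold and let $0<\delta\le1$. There is an event $\mathcal E$, determined by the tasks and the meta-data, such that*

$$\mathbb P(\mathcal E^c)\le\frac{2d}{m}+\delta,\qquad 
\big(\mathbb E[\epsilon_f^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le\epsilon(n,m):=\frac{CKd^{3/2}\sqrt{\log(2p/\delta)}}{n^{1/2}m^{1/4}}.$$

Appendix A contains the proof. The first bound accounts for rare kernels and the second for weak ones.

The error term of Kassraie et al. (2022) is of order $s/(\kappa^2\sqrt{mn})$, where $\kappa$ is their restricted eigenvalue. Testing their definition on a single coordinate shows that $\kappa^2\le1/m$. Their theorem therefore needs a per-task signal of order at least $n^{-1/2}$ in every active kernel, however large $m$ is. Theorem 4.1 needs no minimum signal, and its error vanishes as $m\to\infty$ even when $n=2$.

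## 5 Sequential Decision-making with the Meta-learned Space

Call a band of intervals $\mathcal C(x)$ *valid* if $\mathbb P(f(x)\in\mathcal C(x)\text{ for all }x)\ge0.9$ for every admissible $\rho$. When $f$ is observed at $t$ fixed inputs, the *mean width* is the average length of $\mathcal C(x)$ over these inputs. The oracle's least squares band has mean width $O(d/\sqrt t)$.

**Corollary 5.1 (Confidence Bands).** *Let Assumption 3.1 hold, let $m\ge100d$, and take $\delta=0.02$. For any $t$ fixed inputs there is a valid band of mean width $O\big(d/\sqrt t+\sqrt d\,\epsilon(n,m)\big)$.*

**Case Study: Bandit Optimization** An agent that trusts $\mathcal H_{\hat J}$ may suffer linear regret on $\mathcal E^c$, which would add a term of order $T/m$. The following algorithm insures against this event.

1. For $N=\lceil T/m\rceil$ rounds, run a sparse bandit algorithm that ignores the meta-data (Lemma B.2). Draw a fallback action $\bar x$ uniformly from the $N$ actions played.
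2. In each remaining round, choose between two options. Option 0 plays $\bar x$. Option 1 takes the next step of an elimination algorithm on $\mathcal H_{\hat J}$ (Lemma B.1).
3. Always choose an option with the largest index. After $t$ uses, an option's index is its average observed reward plus $2A/\sqrt t$, where $A=Cd\log(2T)$. An unused option has infinite index.

**Theorem 5.2 (Regret Upper Bound).** *Under Assumption 3.1, this algorithm satisfies, for every admissible $\rho$,*

$$\mathbb ER_T=\tilde O\Big(d\sqrt T+Kd^2\,\Psi_p(\lceil T/m\rceil)+Kd^{5/2}\frac{T}{n^{1/2}m^{1/4}}\Big).$$

*Moreover, $\mathcal R=\tilde O(Kd^{5/2}\,\Phi_p)$.*

Both results are proved in Appendix B. The first term is the oracle's rate. The second term has a simple explanation. Playing the fallback for $T$ rounds costs about $m\Psi_p(T/m)$, and the agent needs to do so with probability about $1/m$.

## 6 Limits of Meta-learning

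All our lower bounds come from one structure.

**Definition 6.1 (Spike System).** An *$(L,\Gamma)$-spike system* consists of points $a_0,\dots,a_L$ and functions $u,h,g_1,\dots,g_L$ on $\mathcal X$ with the following properties.

- **(S1)** $0\le u\le1$, $h\ge0$ and $u(a_0)=h(a_0)=0$.
- **(S2)** $h(a_z)=0$ and $g_z(a_z)\ge2$ for every $z\in[L]$.
- **(S3)** $\frac1L\sum_z g_z^2\le\Gamma\,(u/L+h)$ everywhere.
- **(S4)** For each $z$, some admissible kernel gives $u$, $h$ and $g_z$ RKHS norm at most $\Gamma$.

Thus the reward $-h$ has $L$ tied candidates for the optimum, and a sparse spike $g_z$ can raise any one of them. By (S3), an action that is informative about many spikes has a large penalty $h$. Note that $|g_z|\le\Gamma$, and hence $\Gamma\ge2$.

**Theorem 6.2 (Lower Bounds).** *Suppose the dictionary has an $(L,\Gamma)$-spike system.*

*(i) The minimax regret satisfies $\mathcal R\ge c\,\Gamma^{-3}\Phi_L$.*

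*(ii) Let $t$ be a multiple of $L$, and let $f$ be observed $t/L$ times at each of $a_1,\dots,a_L$. When all tasks are zero, every valid band has expected mean width at least*

$$\frac1{8\Gamma}\min\big\{\sqrt{L/t},\ n^{-1/2}m^{-1/4}\big\}.$$

*Both parts hold even if the learner chooses the meta-data inputs adaptively, one task after another.*

Take $t\approx Ln\sqrt m$ and $L\gg\Gamma^2d^2$ in part (ii). The oracle's width is then negligible beside the lower bound. So the excess width cannot decay like $1/\sqrt{mn}$ uniformly over task distributions.

It remains to find spike systems with $L$ close to $p$.

**Theorem 6.3 (Hard Dictionaries).**

*(a) For every $p\ge3$ there is a dictionary with $s=3$, $d_{\max}=1$ and $K=18$ that has a $(p-2,4)$-spike system.*

*(b) Let $\nu\ge1$ be an integer, and suppose that $s_\nu:=(21\lceil\log_2p\rceil)^{4\nu+7}\le s\le p$. Then the Fourier dictionary has an $(L,s_\nu^5)$-spike system with $L\ge p^{\nu/(\nu+3)}/s_\nu$. The same holds for the Chebyshev dictionary $k_j(x,x')=T_j(x)T_j(x')$, $0\le j<p$, on $[-1,1]$.*

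Appendix C proves both theorems. For (b), the Chinese remainder theorem identifies a grid on the circle with a high-dimensional box, and $h$ vanishes on a sphere in this box. A point $z$ of the sphere is singled out by the linear form $v\mapsto v\cdot z$.

Reading this form from one character would require moduli that are quadratic in the size of the coordinates. That would limit $L$ to about $\sqrt p$. We split the form into digits and read each digit from a separate character, which gives $L=p^{1-\epsilon}$.

**Corollary 6.4 (Minimax Regret).** *For dictionary (a), $c\,\Phi_p\le\mathcal R\le\tilde O(\Phi_p)$. For the Fourier dictionary with $s=s_\nu\le p$,*

$$c\,s^{-16}\,\Phi_{p^{\nu/(\nu+3)}}\le\mathcal R\le\tilde O(s^{7/2}\,\Phi_p).$$

*In particular, let $p=\lceil T^\gamma\rceil$ with $\gamma>1/3$, and fix $\nu$ with $\gamma\nu/(\nu+3)\ge1/3$. For both dictionaries and all large $T$, up to powers of $\log T$,*

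$$\mathcal R\asymp\sqrt T+(T/m)^{2/3}+\min\Big\{T^{2/3},\frac{T}{n^{1/2}m^{1/4}}\Big\}.$$

*Proof.* Combine Theorems 5.2, 6.2 and 6.3. If $L\ge q/\alpha$ with $\alpha\ge1$, then $\Phi_L\ge\Phi_q/\sqrt\alpha$. If $q\ge t^{1/3}$, then $\Psi_q(t)=t^{2/3}$. ∎

In this regime, the following statements hold up to logarithms.

- Meta-data are useless when $n\sqrt m\lesssim T^{2/3}$.
- Oracle regret is attainable if and only if $m\gtrsim T^{1/4}$ and $n\sqrt m\gtrsim T$.
- Oracle regret requires $mn=\sqrt m\cdot n\sqrt m\gtrsim T^{9/8}$ samples in total. This many suffice, with $m=T^{1/4}$ and $n=T^{7/8}$.

## 7 Conclusion

We determined how offline tasks reduce the regret of a bandit with an unknown sparse kernel. Against weak kernels, $m$ tasks of size $n$ are worth $n\sqrt m$ samples. Against rare kernels, they reduce the cost to that of solving a problem of horizon $T/m$ without meta-data. Both limits are reached by standard one-dimensional dictionaries.

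Some questions remain open. We have not optimized the powers of $d$ and $K$, and our algorithms are not computationally efficient in general. The upper bounds use randomly sampled meta-data. The Fourier lower bound is asymptotic in $p$, and we have not extended it to the Legendre polynomials used in the experiments of Kassraie et al. (2022).

## A Proof of Statements in Section 4

Let $\Pi_J$ be the orthogonal projection onto $\mathcal H_J$ in $L^2(\mu)$, and put $v(J)=\frac1m\sum_{i\le m}\|f_i-\Pi_Jf_i\|_\mu^2$.

**Lemma A.1 (Fit on the Old Tasks).** *With probability at least $1-\delta$,*

$$v(\hat J)\le\tau:=\frac{CKd^2\log(2p/\delta)}{n\sqrt m}.$$

**Proof of Theorem 4.1.** Write $f_{m+1}=f$. Let $\mathcal N\subseteq\mathbb R^{m+1}$ be the null space of the map $\alpha\mapsto\sum_i\alpha_if_i$. Let $P$ be the orthogonal projection onto $\mathcal N^\perp$, and put $\lambda=P_{m+1,m+1}$. All tasks lie in $\mathcal H_{J^*}$, so $\operatorname{tr}P\le d$. By exchangeability, $\mathbb E\lambda\le d/(m+1)$.

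Let $\mathcal E=\{\lambda\le1/2,\ v(\hat J)\le\tau\}$. Markov's inequality and Lemma A.1 give the bound on $\mathbb P(\mathcal E^c)$.

The vector $(I-P)e_{m+1}$ lies in $\mathcal N$. Its last entry and its squared norm both equal $1-\lambda$. On $\mathcal E$ we can therefore write $f=\sum_{i\le m}\alpha_if_i$ with $\sum_i\alpha_i^2=\lambda/(1-\lambda)\le2\lambda$.

The residual $f-\Pi_{\hat J}f$ lies in $\mathcal H_{J^*\cup\hat J}$. By Assumption 3.1 and Cauchy–Schwarz, on $\mathcal E$,

$$\epsilon_f^2\le K\|f-\Pi_{\hat J}f\|_\mu^2\le K\cdot2\lambda\cdot m\,v(\hat J)\le2K\lambda m\tau .$$

Taking expectations gives $\mathbb E[\epsilon_f^2\mathbf 1_{\mathcal E}]\le2Kd\tau$. ∎

**Proof of Lemma A.1.** Condition on the tasks. Put $\zeta_i(g)=S_i(g)-\langle f_i,g\rangle$, and define $\zeta_i'$ likewise. Since $|f_i|\le1$, these variables are centred and sub-Gaussian, with norm at most $C\|g\|_\infty/\sqrt n$.

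Fix $J$, and let $r_i=f_i-\Pi_Jf_i$ and $W(J)=\frac1m\sum_{i,l}\zeta_i(\psi_l)\zeta'_i(\psi_l)$. Expanding $U$ and using $\Pi_{J^*}f_i=f_i$ gives

$$U(J^*)-U(J)=v(J)+\frac1m\sum_i\big(\zeta_i(r_i)+\zeta_i'(r_i)\big)+W(J^*)-W(J).$$

Since $\|r_i\|_\infty^2\le K\|r_i\|_\mu^2$, the middle term has sub-Gaussian norm at most $C\sqrt{Kv(J)/(nm)}$.

For each $l$, the products $\zeta_i(\psi_l)\zeta_i'(\psi_l)$ are independent and centred, with sub-exponential norm at most $CK/n$. Let $\Lambda\ge1$. By Bernstein's inequality (Vershynin, 2018, Chapter 2), their average has modulus at most $CK\Lambda/(n\sqrt m)$ with probability at least $1-2e^{-\Lambda}$.

Take $\Lambda=\log(2(d+1)(2p)^s/\delta)\le Cd\log(2p/\delta)$, and apply a union bound over $J$ and $l$. Since $U(\hat J)\ge U(J^*)$, with probability at least $1-\delta$,

$$v(\hat J)\le C\sqrt{\frac{K\Lambda\,v(\hat J)}{nm}}+\frac{CdK\Lambda}{n\sqrt m}.$$

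Solving for $v(\hat J)$ proves the claim. ∎

## B Proof of Statements in Section 5

For $|J|\le s$, let $\mathcal F_J$ be a $1/T$-net, in the supremum norm, of $\{g\in\mathcal H_J:\|g\|_\infty\le2\}$. By a volume argument we may take $|\mathcal F_J|\le(5T)^d$.

**Lemma B.1 (Elimination).** *Let $\mathcal F$ be a finite subset of a space $V$ of continuous functions with $\dim V\le D$. Let $\Lambda=\log(3|\mathcal F|T^2)$. Suppose that $|f|\le1$ and that $\|f-f^\circ\|_\infty\le\epsilon$ for some $f^\circ\in\mathcal F$. There is an algorithm, which does not use $\epsilon$, such that with probability at least $1-1/T$,*

$$R_t\le C\sqrt{D\Lambda t}+C\epsilon t\sqrt D\log(2T)\quad\text{for all }t\le T.$$

**Lemma B.2 (No Meta-data).** *Let Assumption 3.1 hold and let $N\le T$. There is an algorithm with $\mathbb ER_N=\tilde O(Kd\,\Psi_p(N))$ for every $f\in\bigcup_{|J|\le s}\mathcal H_J$ with $|f|\le1$.*

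### B.1 Proof of Theorem 5.2

Condition on the tasks and the meta-data. Give each option its own i.i.d. noise sequence.

Option 1 uses Lemma B.1 with $V=\mathcal H_{\hat J}$ and $\mathcal F=\mathcal F_{\hat J}$. The best approximation to $f$ in $\mathcal H_{\hat J}$ is bounded by $2$, so the lemma applies with $\epsilon=\epsilon_f+1/T$. If the constant in $A$ is large enough, the following hold for all $t\le T$ with probability at least $1-2/T$:

- The first $t$ uses of option 1 have regret at most $A(\sqrt t+\epsilon_ft)$.
- The first $t$ noise terms of each option have a sum of modulus at most $A\sqrt t$.

On this event, the index of option 0 is always at least $f(\bar x)$, and that of option 1 is always at least $\max f-A\epsilon_f$. Let $v$ be the larger of these two numbers.

Suppose an option is used $t+1$ times in total. Its index before the last use is at least $v$. Hence the values of $f$ over its first $t$ uses sum to at least $tv-3A\sqrt t$. The regret after step 1 is therefore at most

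$$T\min\{\max f-f(\bar x),\ A\epsilon_f\}+6A\sqrt T+4 .$$

The complementary event adds at most $4$ in expectation.

On $\mathcal E$ we use the second term of the minimum. By Theorem 4.1 with $\delta=1/T$, it contributes at most $TA\,\epsilon(n,m)$.

On $\mathcal E^c$ we use the first term. By Lemma B.2, its conditional mean is $\tilde O(Kd\,\Psi_p(N))/N$. Also $\mathbb P(\mathcal E^c)\,T/N\le2d+1$, so the contribution is $\tilde O(Kd^2\Psi_p(N))$.

Adding the regret of step 1 proves the first claim. For the second claim, note that $\Psi_p(\lceil T/m\rceil)\le\Psi_p(T/m)+1$. If $\Psi_p(T)<Tn^{-1/2}m^{-1/4}$, run Lemma B.2 for all $T$ rounds instead. ∎

### B.2 Proof of Corollary 5.1

Let $\hat f$ be a least squares fit in $\mathcal H_{\hat J}$, and put

$$\sigma(x)=\sup\Big\{|g(x)|:g\in\mathcal H_{\hat J},\ \sum_{i\le t}g(x_i)^2\le1\Big\}\in[0,\infty].$$

The numbers $\sigma(x_i)^2$ are leverages, so their sum is at most $d$.

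Let $\epsilon=10\,\epsilon(n,m)$. By Theorem 4.1 and Markov's inequality, $\epsilon_f\le\epsilon$ with probability at least $0.95$. With probability at least $0.96$, the projection of the noise vector onto the fitted space has norm at most $5\sqrt d$. On both events,

$$|\hat f(x)-f(x)|\le\epsilon+\sigma(x)\big(\epsilon\sqrt t+5\sqrt d\big)\quad\text{for all }x.$$

The average of $\sigma(x_i)$ is at most $\sqrt{d/t}$, which gives the stated width. ∎

### B.3 Proofs of the Lemmas

**Proof of Lemma B.1.** We first show that for every nonempty compact $\mathcal A\subseteq\mathcal X$ and every $N\ge2D$, there are $x_1,\dots,x_N\in\mathcal A$ such that

$$\max_{\mathcal A}g^2\le\frac{2D}{N}\sum_ig(x_i)^2\quad\text{for all }g\in V.\tag{1}$$

Let $\phi$ be a basis of $V$ restricted to $\mathcal A$; if this space is zero, there is nothing to prove. Choose the points to maximize $\det G$, where $G=\sum_i\phi(x_i)\phi(x_i)^\top$.

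Adding a point $x$ multiplies the determinant by $1+\ell$, where $\ell=\phi(x)^\top G^{-1}\phi(x)$. The resulting $N+1$ leverages sum to at most $D$. So some point can be removed while multiplying the determinant by at least $1-D/(N+1)$. Maximality gives $\ell\le D/(N+1-D)\le2D/N$, and (1) follows by Cauchy–Schwarz.

The algorithm starts from $\mathcal A_1=\mathcal X$. In phase $r$ it plays $N_r=2^rD$ points satisfying (1) for $\mathcal A_r$. It computes the least squares fit $\hat f_r\in\mathcal F$ to this phase's data and keeps

$$\mathcal A_{r+1}=\{x\in\mathcal A_r:\hat f_r(x)\ge\max_{\mathcal A_r}\hat f_r-2w_r\},\qquad w_r=4\sqrt{D\Lambda/N_r}.$$

Write $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle_r$ for the empirical norm and inner product of phase $r$. With probability at least $1-1/T$, we have $\langle\xi,g\rangle_r\le\sqrt{2\Lambda/N_r}\,\|g\|_r$ for every completed phase and every $g\in\mathcal F-f^\circ$.

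For $g=\hat f_r-f^\circ$, optimality gives $\|g\|_r^2\le2\langle y-f^\circ,g\rangle_r$. Hence $\|g\|_r\le2\epsilon+2\sqrt{2\Lambda/N_r}$. By (1),

$$|\hat f_r-f^\circ|\le w_r+\beta\ \text{ on }\mathcal A_r,\qquad\beta=3\epsilon\sqrt D.$$

Let $M_r=\max_{\mathcal A_r}f^\circ$. If a maximizer of $f^\circ$ is eliminated, then a maximizer of $\hat f_r$ has $f^\circ\ge M_r-2\beta$. So $M_{r+1}\ge M_r-2\beta$ in all cases. Every surviving point has $f^\circ\ge M_r-4w_r-2\beta$. Each round of phase $r+1$ therefore has regret at most $4w_r+2r\beta+2\epsilon$.

Phase 1 costs at most $2\min\{t,2D\}$. Phase $r+1$ starts by time $t$ only if $N_r\le t$, which forces $r\le\log_2T$. Summing over the phases gives the bound. ∎

**Proof of Lemma B.2.** Let $\mathcal F=\bigcup_{|J|\le s}\mathcal F_J$, so that $\Lambda=\tilde O(d)$. Let $f^\circ\in\mathcal F$ be within $1/T$ of $f$. Lemma B.1 with $D=pd$ gives expected regret $\tilde O(d\sqrt{pN})$.

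Alternatively, draw $N_0=\lceil N^{2/3}\rceil$ inputs from $\mu$, and let $S(g)$ be the average of $y\,g(x)$. Choose $\tilde f\in\mathcal F$ to minimize

$$\max_{0\ne g\in\mathcal F-\mathcal F}\ |S(g)-\langle\tilde f,g\rangle|\,/\,\|g\|_\infty .$$

Play a maximizer of $\tilde f$ from then on.

With probability at least $1-1/T$, the criterion at $f^\circ$ is at most $w=C\sqrt{\Lambda/N_0}$. For $g=\tilde f-f^\circ$ we then have $\|g\|_\infty^2/K\le\|g\|_\mu^2\le2w\|g\|_\infty$. The expected regret is thus $O(N_0+NKw)=\tilde O(K\sqrt d\,N^{2/3})$.

Use the first algorithm if $\sqrt{pN}\le N^{2/3}$, and the second otherwise. ∎

## C Proof of Statements in Section 6

Write $e(y)=e^{2\pi iy}$. For a trigonometric polynomial $F$, let $|F|_0$ be the number of its nonzero coefficients and $|F|_1$ the sum of their moduli. Both quantities are subadditive and submultiplicative.

**Lemma C.1 (Random Signs).** *Let $|g|\le\Gamma$ and $0<\Delta\le n^{-1/2}m^{-1/4}/(4\Gamma)$. Consider the meta-data when all tasks equal $f_0$, and when the tasks are $f_0\pm\Delta g$ with independent uniform signs. The two laws are within $1/16$ in total variation, for any adaptive policy that visits the tasks in turn.*

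**Lemma C.2 (Off-grid Exponentials).** *For every $\tau\in\mathbb R$ and integer $D\ge1$, there is a $1$-periodic trigonometric polynomial $E_\tau$ with $|E_\tau|_0,|E_\tau|_1\le7D$ and*

$$|E_\tau(y)-e(\tau y)|\le2^{-D}\quad\text{for }|y|\le1/4 .$$

### C.1 Proof of Theorem 6.2

**Part (i).** Fix a learner, and let $R$ be its worst-case expected regret.

*Step 1: the oracle term.* Let $\rho$ be uniform on $\pm\epsilon g_1$, where $\epsilon=1/(2\Gamma\sqrt T)$. By (S1) and (S3), $g_1(a_0)=0$.

If $\sum_tg_1(x_t)\ge T$, the regret for the sign $-$ is at least $\epsilon T$. Otherwise, by (S2), the regret for the sign $+$ is at least $\epsilon T$.

The sign of the new task is independent of the meta-data. The two conditional laws have KL divergence at most $T(2\epsilon\Gamma)^2/2=1/2$, and hence total variation at most $1/2$. Therefore

$$R\ge\sqrt T/(8\Gamma).\tag{2}$$

*Step 2: a general inequality.* For $0<\pi\le1$ and $0<\Delta\le1/(4\Gamma)$, set

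$$f_0=-\frac h{2\Gamma}-\Delta u,\qquad f_z^\pm=f_0\pm\Delta g_z,\qquad 
\rho_z=(1-\pi)\delta_{f_0}+\frac\pi2\big(\delta_{f_z^+}+\delta_{f_z^-}\big).$$

Let $\rho_0=\delta_{f_0}$. By (S4), all these distributions are admissible. Let $Q_z$ be the law of the meta-data under $\rho_z$. We claim that

$$R\ge c\,\pi T\Delta/\Gamma^2\quad\text{if}\quad\Delta\le\frac{\Psi_L(\pi T)}{\pi T}\quad\text{and}\quad\max_z\mathrm{TV}(Q_0,Q_z)\le\frac14.\tag{3}$$

If $\Delta<T^{-1/2}$, this follows from (2). So assume $\Delta\ge T^{-1/2}$.

Let $V_z=\Delta^2\sum_tg_z(x_t)^2$ and $\theta=\Gamma\Delta/L+2\Gamma^2\Delta^2$. By (S3), $\frac1L\sum_z\Delta^2g_z^2\le-\theta f_0$. Since $\max f_0=0$, the law $\mathbb P_0$ under $\rho_0$ satisfies

$$\frac1L\sum_z\mathbb E_0V_z\le\theta R .$$

The condition on $\Delta$ implies $\pi T\Delta\le\min\{L/\Delta,\Delta^{-2}\}$, so $1/\theta\ge\pi T\Delta/(3\Gamma^2)$. Thus (3) holds if $\theta R>1/16$.

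Otherwise, some $z$ has $\mathbb E_0V_z\le1/16$, and so $\mathbb P_0(V_z\le1/4)\ge3/4$. We now change the law in two steps.

- Replace the new task by $f_z^+$. The KL divergence is $\mathbb E_0V_z/2\le1/32$, so probabilities change by at most $1/8$.
- Replace $Q_0$ by $Q_z$. Probabilities change by at most $1/4$.

Hence, under $\rho_z$ and given $f=f_z^+$, the event $V_z\le1/4$ has probability at least $3/8$. On this event,

$$\sum_tf_z^+(x_t)\le\Delta\sum_tg_z(x_t)\le\sqrt{TV_z}\le T\Delta/2 .$$

On the other hand, $f_z^+(a_z)\ge\Delta$. So $R\ge\frac\pi2\cdot\frac38\cdot\frac{T\Delta}2$, which proves (3).

*Step 3: rare kernels.* Take $\pi=1/(4m)$. All old tasks equal $f_0$ with probability at least $3/4$, so the total variation condition holds.

If $\pi T\ge1$, apply (3) with $\Delta=\Psi_L(\pi T)/(4\Gamma\pi T)$. This gives $R\ge c\,\Gamma^{-3}\Psi_L(T/m)$. If $\pi T<1$, the same bound follows from (2).

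*Step 4: weak kernels.* Take $\pi=1$ and

$$\Delta=\frac1{4\Gamma}\min\big\{\Psi_L(T)/T,\ n^{-1/2}m^{-1/4}\big\}.$$

Lemma C.1 and (3) give $R\ge c\,\Gamma^{-3}\min\{\Psi_L(T),Tn^{-1/2}m^{-1/4}\}$. Averaging the bounds of Steps 1, 3 and 4 proves (i).

**Part (ii).** Let $\Delta=\frac1{4\Gamma}\min\{\sqrt{L/t},n^{-1/2}m^{-1/4}\}$. Let $\rho_0=\delta_0$, and let $\rho_z$ be uniform on $\pm\Delta g_z$. Define $V_z$ as above, for the fixed design.

By (S1)–(S3), $\frac1L\sum_zV_z\le\Delta^2t\Gamma/L\le1/32$. So at least half of the indices have $V_z\le1/16$.

Fix such an index $z$. Under $\rho_z$ and given $f=\Delta g_z$, the interval $\mathcal C(a_z)$ contains $\Delta g_z(a_z)\ge2\Delta$ with probability at least $0.8$. Passing to $\rho_0$ costs at most $1/8$ for the new task and $1/16$ for the meta-data.

Under $\rho_0$, the interval also contains $0$ with probability at least $0.9$. Its length is therefore at least $2\Delta$ with probability at least $1/2$. The expected mean width is at least $\Delta/2$. ∎

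### C.2 Proof of Theorem 6.3

**Part (a).** Let $L=p-2$. Let $\mathcal X$ be the disjoint union of $\{a_0,\dots,a_L\}$ and the cube $\{\pm1\}^L$. The $p$ scalar features are:

- the indicator $u$ of $\{a_1,\dots,a_L\}$;
- the indicator $h$ of the cube;
- for each $z\in[L]$, the function $\phi_z$ that equals $1$ at $a_z$, the $z$-th coordinate on the cube, and $0$ elsewhere.

Put $g_z=2\phi_z$. Then (S1) and (S2) hold, and $\frac1L\sum_zg_z^2=4(u/L+h)$. For the average of the three kernels belonging to $u,h,\phi_z$, the norms in (S4) are at most $2\sqrt3<4$.

Let $\mu$ be the even mixture of the uniform laws on $\{a_1,\dots,a_L\}$ and on the cube. For $g=\alpha u+\beta h+\sum_z\gamma_z\phi_z$,

$$2\|g\|_\mu^2=\beta^2+\|\gamma\|_2^2+\frac1L\sum_z(\alpha+\gamma_z)^2.$$

Suppose $\|g\|_\mu=1$ and at most six of the $\gamma_z$ are nonzero. Then $|g|\le\sqrt{14}$ on the cube. Also $|\gamma_z|\le\sqrt2$ and $|\alpha|\le2\sqrt2$, so $|g(a_z)|\le3\sqrt2$. Hence $K=18$ is valid.

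**Part (b).** We construct the system in five steps.

*Step 1: coordinates.* Set

$$D=3\lceil\log_2p\rceil,\qquad b=7D,\qquad M=b^\nu,\qquad Q=4b^{\nu+2},\qquad B=b^{3\nu+10}.$$

Then $s_\nu=b^{4\nu+7}$. Let $r$ be the largest integer with $b^{(\nu+3)r}\le p$, so that $1\le r\le b$.

The interval $(Q,2Q]$ contains more than $Q/(3\log 2Q)\ge b$ primes (Finsler, 1945). Choose distinct primes $q_1,\dots,q_r$ in it, and let $P=\prod_iq_i$. Since $2Q\le b^{\nu+3}/2$, we have $P\le p/2$.

Call the points $x=j/P$ of $\mathbb R/\mathbb Z$ the *grid*. Let $v_i(x)$ be the residue of $j$ modulo $q_i$ that lies in $(-q_i/2,q_i/2)$. By the Chinese remainder theorem, $x\mapsto v(x)$ is a bijection onto the box of such residues. It satisfies

$$v(-x)=-v(x),\qquad (P/q_i)\,x\equiv v_i(x)/q_i\pmod 1.\tag{4}$$

*Step 2: the sphere.* By the pigeonhole principle, there is a positive integer $N\le rM^2$ such that at least $M^r/(rM^2)$ vectors $z\in\{1,\dots,M\}^r$ have $\|z\|_2^2=N$. Let $a_z$ be the grid point with $v(a_z)=z$.

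One of the functions $\sin^2(\pi x)$ and $\cos^2(\pi x)$ is at least $1/2$ on at least half of these points. Call it $u$, and let $a_0$ be its zero. Let $Z$ be the set of those $z$ with $u(a_z)\ge1/2$, and put $L=|Z|\le p$. Maximality of $r$ gives $M^r\ge p^{\nu/(\nu+3)}b^{-\nu}$, so

$$L\ge\frac{p^{\nu/(\nu+3)}}{2b^{3\nu+1}}\ge\frac{p^{\nu/(\nu+3)}}{s_\nu}.$$

Expand each $v_i^2$ in the characters of $\mathbb Z/q_i\mathbb Z$. There are $q_i$ coefficients, each of modulus at most $q_i^2/4$. By (4), we obtain a real even trigonometric polynomial $G$, with frequencies in $(-P/2,P/2)$, such that

$$G(x)=\|v(x)\|_2^2-N\ \text{ on the grid},\qquad|G|_0\le b^{\nu+4},\qquad|G|_1\le B .$$

Let $\mathcal S$ be the set of grid points at which $G=0$.

*Step 3: the spikes.* Fix $z\in Z$ and $x\in\mathcal S$, and write $v=v(x)$. By Cauchy–Schwarz, $|v\cdot z|\le N$, with equality only if $v=\pm z$. Therefore

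$$\mathbf 1\{v=\pm z\}=\frac1{2N}\sum_{j=0}^{2N-1}(-1)^j\,e\Big(\frac{j\,v\cdot z}{2N}\Big).\tag{5}$$

Let $\kappa=2\nu+3$. Since $q_iz_i\le8b^{2\nu+2}<b^\kappa$, we can write $q_iz_i=\sum_{l=0}^{\kappa-1}c_{il}b^l$ with digits $0\le c_{il}<b$. Put

$$y_l=\sum_ic_{il}v_i/q_i,\qquad\lambda_l=\sum_ic_{il}P/q_i\in\mathbb Z .$$

These quantities have three properties:

- $v\cdot z=\sum_lb^ly_l$, by the digit expansion.
- $\lambda_lx\equiv y_l\pmod1$, by (4).
- $|y_l|\le b\|v\|_1/Q\le1/4$, because $\|v\|_1\le\sqrt{rN}\le rM$.

The integers $\lambda_l$ do not depend on $x$. So the formula

$$F_z(x)=\frac1{2N}\sum_{j=0}^{2N-1}(-1)^j\prod_{l=0}^{\kappa-1}E_{jb^l/(2N)}(\lambda_lx)$$

defines a trigonometric polynomial on the whole circle.

By Lemma C.2, on $\mathcal S$ each product differs from the corresponding exponential in (5) by at most $(1+2^{-D})^\kappa-1$. This is at most $1/p$, since $\kappa\le p$ and $2^{-D}\le p^{-3}$. Hence

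$$\big|F_z(x)-\mathbf 1\{v(x)=\pm z\}\big|\le1/p\quad\text{for }x\in\mathcal S.\tag{6}$$

Replace $F_z$ by the even part of its real part. This preserves (6), because $\mathcal S$ is symmetric and the indicator is real and even. Then reduce all frequencies modulo $P$ into $(-P/2,P/2)$, which does not change the values on the grid. The resulting real even polynomial satisfies

$$|F_z|_0\le4Nb^\kappa\le4b^{4\nu+4},\qquad|F_z|_1\le b^\kappa\le B.$$

*Step 4: points off the sphere.* Let $H(x)=G(x)^2+\sin^2(\pi Px)$. For any $x$, let $x'$ be a nearest grid point. Then $\sqrt{H(x)}\ge2P|x-x'|$. Both $G$ and $F_z$ are $\pi PB$-Lipschitz, so each changes by at most $2B\sqrt{H(x)}$ between $x$ and $x'$. There are two cases.

- If $x'\notin\mathcal S$, then $G(x')$ is a nonzero integer, so $1\le3B\sqrt{H(x)}$. Hence $F_z(x)^2\le B^2\le9B^4H(x)$ for every $z$.
- If $x'\in\mathcal S$, then at most one $z\in Z$ has $v(x')=\pm z$. By (6), $\sum_zF_z(x')^2\le2$. Hence $\sum_zF_z(x)^2\le4+8LB^2H(x)$.

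In both cases,

$$\frac1L\sum_{z\in Z}F_z(x)^2\le\frac4L+9B^4H(x).\tag{7}$$

*Step 5: verification.* Set $h=uH$ and $g_z=8uF_z$. Property (S1) is immediate. Property (S2) holds because $H(a_z)=0$, $u(a_z)\ge1/2$ and $F_z(a_z)\ge1/2$. Since $u^2\le u$, inequality (7) gives (S3) with the constant $576B^4\le b^{12\nu+43}\le s_\nu^5$.

For (S4), let $J$ be the set of nonnegative frequencies that occur in $u$, $h$ or $g_z$. They are all at most $P+1<p$, and

$$|J|\le3\big(1+b^{2\nu+8}+3+4b^{4\nu+4}\big)\le s_\nu .$$

For the kernel $|J|^{-1}\sum_{j\in J}k_j$, a real polynomial $F$ with these frequencies has RKHS norm at most $\sqrt{|J|}\,|F|_1$. We have $|u|_1=1$, $|h|_1\le B^2+1$, $|g_z|_1\le8B$ and $\sqrt{|J|}\le B$. This proves (S4).

All the functions constructed are even, and $T_j(\cos2\pi x)=\cos2\pi jx$. The substitution $x\mapsto\cos2\pi x$ therefore gives a spike system for the Chebyshev dictionary, with the same bounds. ∎

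### C.3 Proofs of the Lemmas

**Proof of Lemma C.1.** Consider one task, conditionally on the earlier ones, under the law in which it equals $f_0$. Let $Y=\Delta\sum_{i\le n}g(x_i)\xi_i$ and $V=\Delta^2\sum_{i\le n}g(x_i)^2$. The policy cancels from the likelihood ratio, which equals $e^{-V/2}\cosh Y$.

Since $Y$ is a martingale sum, $\mathbb EY^2=\mathbb EV$. It is sub-Gaussian with variance proxy $\omega=n\Delta^2\Gamma^2\le1/(16\sqrt m)$, so $\mathbb EY^4\le16\omega^2$. Using $\log\cosh y\ge y^2/2-y^4/12$, the KL divergence for this task is

$$\mathbb E[V/2-\log\cosh Y]\le\mathbb EY^4/12\le4\omega^2/3 .$$

By the chain rule, the total divergence is at most $1/192$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma C.2.** Let $w$ be the indicator of $[-3/8,3/8]$, convolved $D$ times with the uniform density on $[-1/(8D),1/(8D)]$. Then $w$ is continuous, equals $1$ on $[-1/4,1/4]$, and vanishes outside $(-1/2,1/2)$. Its Fourier transform satisfies

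$$|\hat w(\omega)|\le\min\Big\{1,\ \frac1{\pi|\omega|}\Big(\frac{4D}{\pi|\omega|}\Big)^D\Big\}.$$

The periodization of $w(y)e(\tau y)$ equals $e(\tau y)$ on $[-1/4,1/4]$. Its Fourier coefficients $\hat w(j-\tau)$ are absolutely summable.

Let $E_\tau$ keep the terms with $|j-\tau|\le3D$. There are at most $6D+1\le7D$ of them, each with a coefficient of modulus at most $1$. By comparison with an integral, the moduli of the discarded coefficients sum to at most

$$2\Big(\frac4{3\pi}\Big)^D\Big(\frac1{3\pi D}+\frac1{\pi D}\Big)\le2^{-D}.\qquad∎$$
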